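\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Local Weight Selection in Consensus Protocols:\\ Spiders Are the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of an average consensus protocol is set by its link weights, and the best weights solve a semidefinite program on the whole network. We determine when nearly best weights can be chosen from local information alone. A spider is a union of paths that share only their first node. Let $k_\ell$ be the largest number of legs of an induced spider whose legs all end at least $\ell$ hops from its center. We give a rule in which each node looks $O(\ell\log n)$ hops away and which, on every connected network with $n$ nodes, achieves the optimal spectral gap up to a factor $k_\ell\,\mathrm{polylog}\,n$, whatever the degrees and the diameter. The same matrix is nearly optimal for all even Schatten norms at once. The factor $k_\ell$ cannot be improved. A dichotomy follows for every class of networks closed under node removal. If the class omits one spider, then $O(\log n)$ hops give a polylogarithmic approximation. Otherwise every rule that looks $r$ hops away loses a factor of order at least $\sqrt n/r$.
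\end{abstract}

\noindent\textbf{Key-words:} average consensus, weight selection, fastest mixing Markov chain, local algorithms, Schatten norms, induced subgraphs

\tableofcontents

\section{Introduction}\label{sec:intro}

In an average consensus protocol, every node of a network repeatedly replaces its value by a weighted mean of the values around it. The number of iterations needed is governed by the spectral gap of the weight matrix. The weights with the largest gap solve the Fastest Distributed Linear Averaging (FDLA) problem of Xiao and Boyd \cite{XB}, whose input is the entire topology. Large networks therefore rely on local formulas such as the Metropolis weights. These are set up at once and a link failure affects them only nearby, but they can be slower than the optimum by a factor proportional to the maximum degree.

El Chamie, Neglia and Avrachenkov \cite{ENA} proposed to move between these extremes by minimizing the Schatten $p$-norm of the weight matrix. A gradient step uses information from $p/2$ hops, and the optimum is approached as $p$ grows, so that $p$ trades locality against optimality. Their error bound, however, guarantees a positive gap only when $p$ is at least the diameter (Section~\ref{sec:related}). This leaves the question behind their trade-off: \emph{on which networks can nodes that see only a small neighborhood choose weights that are provably close to the global optimum?}

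In this paper we answer the question up to polylogarithmic factors. There is a simple obstruction. If many long, mutually non-adjacent paths start at one node, that node must divide its weight among them without seeing which one leads to a large part of the network. Such a configuration is an induced spider. We prove that there is no other obstruction. Let $k_\ell$ be the largest number of legs of an induced spider whose legs all end at distance at least $\ell$ from the center. We construct a rule of radius $O(\ell\log n)$ whose gap, on every connected graph, is at least
\[
\frac{\gamma^+}{C\,k_\ell\log^2n}\qquad\text{and at least}\qquad\frac{\gamma^*}{C\,k_\ell\log^4n}.
\]
Here $\gamma^*$ is the FDLA optimum, $\gamma^+$ is the optimum over nonnegative weights, and $C$ is an absolute constant (Proposition~\ref{p:main}). The one matrix produced by the rule also competes with the best stable matrix for each even Schatten norm (Proposition~\ref{p:schatten}). Conversely, a loss linear in $k_\ell$ is unavoidable (Proposition~\ref{p:lower}). Among the classes of networks closed under node removal, those that omit a spider have polylogarithmic loss at logarithmic radius, and all others need polynomial loss or polynomial radius (Proposition~\ref{p:dich}).

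The difficulty is that the gap is not a sum of local terms. A cluster of nodes does not know the slow modes of the network, so it has to prepare for all of them with one set of weights. We let each cluster optimize its weights together with a smoothing operator, which separates the part of a mode that crosses the cluster from the part that is trapped inside it. The absence of large spiders bounds the value of this program. A Hardy inequality then lets us glue the solutions of overlapping clusters at a constant cost.

Section~\ref{sec:PF} fixes the model and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:cluster} studies the program solved by one cluster, and Section~\ref{sec:alg} builds the distributed rule from it. Section~\ref{sec:perf} proves the guarantees, the lower bounds and the dichotomy. Section~\ref{sec:det} removes the randomness, and Section~\ref{sec:conc} concludes.

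\section{Problem Formulation}\label{sec:PF}

The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes. Unless stated otherwise, distances are hop distances in $G$, and $B(x,r)$ is the ball of radius $r$ around $x$. The subgraph induced by $Q\subseteq V$ is $G[Q]$. The nodes know a number $N\ge\max\{n,3\}$, and logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line. A power of two may have a negative exponent. For a function $g$ on nodes, $g(S)=\sum_{x\in S}g_x$.

\subsection{Convergence Conditions}

A \emph{weight matrix} is a symmetric matrix $W$ with $W\one=\one$ and $W_{ij}=0$ for distinct non-adjacent $i,j$. Its entries may be negative. The iteration $\mathbf x(t+1)=W\mathbf x(t)$ converges to the average from every start exactly when $\mu(W)=\|W-\frac1n\one\one^T\|_2<1$ \cite{XB}. The \emph{gap} is $\gamma(W)=\max\{0,1-\mu(W)\}$. We call $W$ \emph{stable} if $\|W\|_2\le1$, that is, if $0\preceq I-W\preceq2I$. For even $p$, the $p$-th power of the Schatten $p$-norm of $W$ is $\Tr(W^p)$. The quantity $\Tr(W^p)-1$ is the mean squared consensus error after $p/2$ iterations from independent standard Gaussian values.

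\subsection{Fastest Consensus}

Let $\gamma^*$ be the largest gap of a weight matrix and $\gamma^+$ the largest gap of a nonnegative one. For $Q\subseteq V$, let $\M(Q)$ be the set of nonnegative weights $w$ on the links of $G[Q]$ whose sum at every node is at most $1$. Let $L_w$ be the Laplacian of $w$, and put
\[
\En_w(f)=f^TL_wf=\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2,\qquad
\Var_Q(f)=\sum_{i\in Q}(f_i-\bar f_Q)^2,
\]
where $\bar f_Q$ is the mean of $f$ on $Q$. If $q$ is a quadratic form and $F$ is a vector-valued function, $q(F)$ is the sum of $q$ over the coordinates of $F$. We define
\[
\nu_Q(F)=\max_{w\in\M(Q)}\En_w(F),
\]
and drop the subscript $Q$ when $Q=V$.

Let $a(w)$ be the second smallest eigenvalue of $L_w$ and let $a^+=\max_{w\in\M(V)}a(w)$. Then
\begin{equation}\label{e:basic}
\gamma^+\le a^+,\qquad a^+\Var(f)\le\nu(f),\qquad a^+\ge n^{-3},
\end{equation}
where the last bound comes from the constant weights $1/n$. For $w\in\M(V)$, the matrix $I-\frac12L_w$ is nonnegative and positive semidefinite, and its gap is $a(w)/2$.

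\subsection{Local Rules and Spiders}

Nodes carry distinct identifiers and private random numbers. A \emph{rule of radius $r$} sets the weight of each link $\{i,j\}$ as a function of $N$ and of the labeled subgraph induced by $B(i,r)\cup B(j,r)$. The diagonal is then fixed by $W\one=\one$. This is the LOCAL model \cite{Linial}. The radius bounds the total distance traveled by information, not the distance per iteration.

A \emph{spider} is a tree made of a center and of paths, the \emph{legs}, that start at the center and are otherwise disjoint. For $\ell\ge1$, let $k_\ell=k_\ell(G)$ be the largest number of legs of an induced spider of $G$ in which every leg ends at distance at least $\ell$ in $G$ from the center. If there is no such spider, $k_\ell=1$. This number does not increase with $\ell$, and it can be far below the maximum degree:
\begin{itemize}
\item Unit disk graphs, and thus random geometric graphs in the plane of any density, have $k_1\le5$.
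\item A unit disk backbone carrying arbitrary subnetworks of depth less than $h$, each attached at a single node, has $k_{2h}\le5$.
\item Interval graphs contain arbitrarily large induced stars, but have $k_2\le2$.
\end{itemize}

\section{Related Work}\label{sec:related}

The optima $\gamma^*$ and $\gamma^+$ were cast as semidefinite programs in \cite{XB} and \cite{BDX}. The maximum degree weights come within a factor $O(\Delta)$ of $\gamma^+$, where $\Delta$ is the maximum degree \cite{BDX,OZ}, and lazy Metropolis weights have gap $\Omega(n^{-2})$ on every graph \cite{Olsh}. A heuristic based on neighborhood information was proposed in \cite{AEN}. Iterative methods that reach the optimum by exchanges between neighbors appear in \cite{XB,BGPS,Insausti,RK}. In these methods information eventually crosses the whole network, so they are not rules of small radius.

The closest work is \cite{ENA}, where the Schatten minimizer $W_{(p)}$ is shown to satisfy $\mu(W_{(p)})\le(n-1)^{1/p}\mu(W^*)$, with $W^*$ an FDLA optimum. If the right side is less than $1$, then every entry of $(W^*)^p$ is at least $\frac1n-(1-\frac1n)\mu(W^*)^p>0$. Hence $p$ is at least the diameter. We know of no published description of the networks that admit near-optimal local weights.

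The dual description of $a^+$ by embeddings is due to Roch \cite{Roch}. It underlies the Cheeger inequalities of \cite{OZ,KLT,JPV}, which relate $a^+$ to vertex expansion, a global quantity. We use this duality and the Gaussian projection of \cite{LRV,KLT}. Averaging local optima over random partitions is the method of Kuhn, Moscibroda and Wattenhofer for packing and covering linear programs \cite{KMW}, and our partitions are those of Miller, Peng and Xu \cite{MPX}. The smoothing operator follows the pattern of Whitney extension by partitions of unity, as in \cite{LN}. The function $\sigma^K$ below is an extremal metric in the sense of discrete extremal length \cite{Duffin,Schramm}. Lemma~\ref{l:signed} combines the factorization of semidefinite matrices with chordal pattern \cite{AHMR} with the triangle wave from the classical proof of Bernstein's inequality.

\section{Weight Optimization in a Cluster}\label{sec:cluster}

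We start with three general lemmas. Throughout this section $G[Q]$ is connected.

\begin{lemma}\label{l:cover}
(i) If $y\ge0$ and $\|F_i-F_j\|^2\le y_i+y_j$ on the links of $G[Q]$, then $\nu_Q(F)\le y(Q)$.

(ii) If $F$ is not constant on $Q$, there are powers of two $g_i$, $i\in Q$, such that
\begin{equation}\label{e:g}
\|F_i-F_j\|\le g_i+g_j\ \text{ on the links of }G[Q],\qquad \|g\|^2\le8\nu_Q(F),\qquad\max g\le\sqrt{8n}\,\min g .
\end{equation}
\end{lemma}
\begin{proof}
By linear programming duality, $\nu_Q(F)$ is the minimum of $y(Q)$ over the vectors $y$ in (i). For (ii), take a minimizer $y$ and round $\sqrt{y_i+\nu_Q(F)/n}$ up to a power of two.
\end{proof}

\begin{lemma}\label{l:sep}
Let $\mathcal K$ be a nonempty closed convex set of quadratic forms on $\mathbb R^Q$ that is closed under adding positive semidefinite forms, and let $A>0$. Suppose that for every vector-valued $F$ some $Z\in\mathcal K$ has $Z(F)\le A\nu_Q(F)$. Then $A\En_w\in\mathcal K$ for some $w\in\M(Q)$.
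\end{lemma}
\begin{proof}
Otherwise a symmetric matrix $X$ strictly separates $\mathcal K$ from the compact convex set $\{AL_w:w\in\M(Q)\}$, so that $\langle X,Z\rangle>A\max_w\langle X,L_w\rangle$ for all $Z\in\mathcal K$. Since semidefinite forms may be added to $Z$, we have $X\succeq0$. Then $X$ is the Gram matrix of some $F$, and $Z(F)>A\nu_Q(F)$ for all $Z\in\mathcal K$, a contradiction.
\end{proof}

The next lemma allows us to compare with nonnegative weights only.

\begin{lemma}\label{l:signed}
For every stable weight matrix $W'$ there is $w'\in\M(V)$ with $I-W'\preceq C\log^2N\cdot L_{w'}$. In particular $\gamma^*\le Ca^+\log^2N$.
\end{lemma}
\begin{proof}
Put $L=I-W'$. Let $f$ be a nonconstant scalar function and take $g$ as in \eqref{e:g}. The intervals $I_i=[f_i-g_i,f_i+g_i]$ of adjacent nodes intersect. Number the nodes so that the right endpoints $t_i$ are nondecreasing, and let $L=UU^T$ be the Cholesky factorization in this order, with a zero column at each zero pivot.

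We claim that $U_{ji}\neq0$ implies $t_i\in I_j$. Suppose that before step $i$ the residual matrix is supported on pairs of intersecting intervals with indices at least $i$, as it is for $i=1$. Every $I_j$ with $j\ge i$ that meets $I_i$ contains $t_i$, which gives the claim for column $i$. These intervals meet one another, so subtracting the outer product of this column preserves the support property.

Since $L\one=0$, we have $U^T\one=0$, and so $(U^Tf)_i=\sum_jU_{ji}(f_j-t_i)$. The triangle wave of period $4$ gives an expansion $x=\sum_{\kappa\in\mathbb Z}c_\kappa e^{\mathrm i\pi\kappa x/2}$ for $|x|\le1$, with $|c_\kappa|=4/(\pi\kappa)^2$ for odd $\kappa$ and $c_\kappa=0$ otherwise. Thus $\sum|c_\kappa|=1$. We apply it to $x=(f_j-t_i)/g_j$ and group the nodes by the value $s$ of $g_j$:
\[
(U^Tf)_i=\sum_ss\sum_\kappa c_\kappa\,e^{-\mathrm i\pi\kappa t_i/(2s)}\sum_{j:\,g_j=s}U_{ji}\,e^{\mathrm i\pi\kappa f_j/(2s)} .
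\]
As $\|U\|_2\le\sqrt2$, this gives $\|U^Tf\|\le\sqrt2\sum_ss\,|\{j:g_j=s\}|^{1/2}$. There are $O(\log N)$ values of $s$. By Cauchy--Schwarz, $f^TLf\le C\log N\cdot\nu(f)$, and this also holds for constant $f$.

Now let $F$ be vector-valued and put $f_i=\langle F_i,\xi\rangle$ for a standard Gaussian vector $\xi$. Then $\nu(f)$ is at most $\nu(F)$ times the maximum of at most $|E|$ squared standard Gaussians. Hence $L(F)=\mathbb E\,f^TLf\le C\log^2N\cdot\nu(F)$. Apply Lemma~\ref{l:sep} to $\mathcal K=\{Z:Z\succeq L\}$.
\end{proof}

Fix $\ell\ge1$ and put $D=2\ell$. A \emph{segment} is a path whose ends are at distance at least $D$ in $G$ and which has no proper subpath with this property. Any two nodes of a segment are within distance $D$. We write
\[
Q_t=\{x:B(x,t)\subseteq Q\},
\]
so that every segment meeting $Q_D$ lies in $Q$. Suppose that $Q$ contains a segment. For a positive function $g$ on $Q$, define
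\[
R_g(x)=\min\{g(S):\ S\subseteq Q\text{ is connected and contains }x\text{ and a segment}\}.
\]
Then $R_g(x)\ge g_x$, and $R_g(j)\le R_g(i)+g_j$ for adjacent $i,j$.

Call $(T,q)$ \emph{admissible} if $T$ is a stochastic matrix on $Q$, each $q_v$, $v\in Q$, is a positive semidefinite form on $\mathbb R^Q$, and
\begin{equation}\label{e:adm}
\big((Tf)_i-(Tf)_j\big)^2\le q_i(f)+q_j(f)\qquad\text{for all $f$ and all links $\{i,j\}$ of $G[Q]$}.
\end{equation}
The following lemma is the only step of the upper bound that involves spiders.

\begin{lemma}\label{l:smooth}
Let $Q$ contain a segment, and let $F$ and $g$ satisfy \eqref{e:g}. There is an admissible $(T,q)$ such that, for all $v\in Q$,
\[
\|(TF)_v-F_v\|\le CR_g(v)\log N,\qquad q_v(F)\le Ck_\ell\,g_v^2\log^2N .
\]
\end{lemma}
\begin{proof}
Write $R=R_g$. Let $d$ be the shortest path metric of $G[Q]$ with link lengths $g_i+g_j$, so that $\|F_x-F_z\|\le d(x,z)$. For a power of two $s$, put
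\[
\Pi_s(x,z)=\frac{e^{-d(x,z)/s}}{\sum_{z'\in Q}e^{-d(x,z')/s}},\qquad
\Gamma_{s,x}(f)=\sum_{z\in Q}\Pi_s(x,z)(f_z-f_x)^2 .
\]
We have
\begin{align}
|(\Pi_sf)_x-f_x|&\le\Gamma_{s,x}(f)^{1/2},\label{e:s1}\\
|(\Pi_sf)_y-(\Pi_sf)_x|&\le\big(e^{2d(x,y)/s}-1\big)\,\Gamma_{s,x}(f)^{1/2},\label{e:s2}\\
\Gamma_{s,x}(F)&\le2(2+\log N)^2s^2.\label{e:s3}
\end{align}
Inequality \eqref{e:s1} is Cauchy--Schwarz. For \eqref{e:s2}, write the difference as $\sum_z(\Pi_s(y,z)-\Pi_s(x,z))(f_z-f_x)$ and note that $\Pi_s(y,z)/\Pi_s(x,z)$ lies between $e^{-2d(x,y)/s}$ and $e^{2d(x,y)/s}$. For \eqref{e:s3}, let $K=2+\log N$. The nodes with $d(x,z)\le Ks$ contribute at most $K^2s^2$ in total. The denominator of $\Pi_s$ is at least $1$, so each other node contributes at most $K^2s^2e^{-K}\le K^2s^2/n$.

Extend $\Pi_t$ to all $t>0$ by linear interpolation between consecutive powers of two, and define
\[
(Tf)_x=(\Pi_{R(x)}f)_x .
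\]
This matrix is stochastic, and the first claim follows from \eqref{e:s1} and \eqref{e:s3}. Let $Y_v$ be the set of neighbors $j\in Q$ of $v$ with $g_j\le g_v$. For $j\in Y_v$ we have $d(v,j)\le2g_v$ and $|R(j)-R(v)|\le g_v$. To obtain \eqref{e:adm}, it is enough to find $q_v$ with
\begin{equation}\label{e:need}
\big((Tf)_j-(Tf)_v\big)^2\le q_v(f)\qquad\text{for all }j\in Y_v .
\end{equation}

\emph{Case 1: $R(v)\ge2g_v$.} For $t$ between $R(v)$ and $R(j)$, the matrix $\Pi_t$ involves only the set $\Sigma$ of powers of two in $[R(v)/4,3R(v)]$, which has at most four elements. Write
\[
(Tf)_j-(Tf)_v=\big[(\Pi_{R(j)}f)_j-(\Pi_{R(j)}f)_v\big]+\big[(\Pi_{R(j)}f)_v-(\Pi_{R(v)}f)_v\big].
\]
We bound the first bracket by \eqref{e:s2}, using $d(v,j)/s\le8g_v/R(v)\le4$ for $s\in\Sigma$. For the second, \eqref{e:s1} shows that the slope of $t\mapsto(\Pi_tf)_v$ on $[s,2s]$ is at most $(\Gamma_{s,v}(f)^{1/2}+\Gamma_{2s,v}(f)^{1/2})/s$ in absolute value. Hence \eqref{e:need} holds with
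\[
q_v=C\,\frac{g_v^2}{R(v)^2}\sum_{s\in\Sigma}\Gamma_{s,v},
\]
and \eqref{e:s3} gives $q_v(F)\le Cg_v^2\log^2N$.

\emph{Case 2: $R(v)<2g_v$.} Now $\min g\le R(j)<3g_v$ for $j\in Y_v$. The sets $Y_{v,s}=\{j\in Y_v:s\le R(j)<2s\}$ are therefore nonempty for only $O(\log N)$ powers of two $s$, all less than $3g_v$. Let $X_s$ be a maximal subset of $Y_{v,s}$ whose nodes are at pairwise $d$-distance more than $8s$.

We claim that $|X_s|\le k_\ell$. Assume $|X_s|\ge2$, and for $u\in X_s$ let $S_u$ attain the minimum that defines $R(u)$. If $S_u\cup S_{u'}$ were connected for some $u\ne u'$, a path inside it would give $d(u,u')\le2g(S_u)+2g(S_{u'})<8s$. So these sets are disjoint and no link joins two of them. None contains $v$, because $v$ has a neighbor in each of them. Each $S_u$ contains a segment, whose ends are $2\ell$ apart, so it contains a node $z_u$ at distance at least $\ell$ from $v$. A shortest path from $v$ to $z_u$ in $G[S_u\cup\{v\}]$ is an induced path. Together these paths form an induced spider with $|X_s|$ legs, which proves the claim.

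For $j\in Y_{v,s}$, choose $u\in X_s$ with $d(j,u)\le8s$. By \eqref{e:s1} and \eqref{e:s2},
\[
\big((Tf)_j-f_u\big)^2\le C\big(\Gamma_{s,u}(f)+\Gamma_{2s,u}(f)\big).
\]
Passing from $(Tf)_j$ to $(Tf)_v$ through $f_u$ and $f_v$, we obtain \eqref{e:need} with
\[
q_v(f)=C\Big[\big((Tf)_v-f_v\big)^2+\sum_s\sum_{u\in X_s}\Big((f_u-f_v)^2+\Gamma_{s,u}(f)+\Gamma_{2s,u}(f)\Big)\Big].
\]
Evaluate this form at $F$. The first term is at most $Cg_v^2\log^2N$. The terms $\|F_u-F_v\|^2\le4g_v^2$ sum to at most $Ck_\ell g_v^2\log N$. Since $\sum_ss^2\le12g_v^2$, the remaining terms sum to at most $Ck_\ell g_v^2\log^2N$ by \eqref{e:s3}.
\end{proof}

The displacement in Lemma~\ref{l:smooth} is measured by $R_g$, which depends on the unknown function $F$. We now find one set of node lengths that controls $R_g$ for every $g$. For $K\subseteq V$, let $\sigma^K$ be the solution of
\begin{equation}\label{e:sigma}
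\text{minimize }\sum_{x\in K}\sigma_x^2\qquad\text{subject to }\sigma(P)\ge1\text{ for every segment }P\subseteq K,
\end{equation}
extended by zero outside $K$.

\begin{lemma}[Hardy inequality]\label{l:hardy}
We have $\sigma^K\ge0$. If $Q$ contains a segment and $g$ is positive on $Q$, then
\[
\sum_{x\in Q_D}\big(\sigma^K_x\big)^2R_g(x)^2\le\sum_{x\in Q\cap K}g_x^2 .
\]
\end{lemma}
\begin{proof}
Write $\sigma=\sigma^K$. The optimality conditions of \eqref{e:sigma} give a family of segments $P\subseteq K$ with $\sigma(P)=1$, and multipliers $\lambda_P>0$, such that $\sigma_x=\sum_{P\ni x}\lambda_P$. In particular $\sigma\ge0$. A segment $P$ that meets $Q_D$ lies in $Q$, and $R_g\le g(P)$ on it. Summing over the family,
\[
\sum_{x\in Q_D}\sigma_x^2R_g(x)^2=\sum_P\lambda_P\sum_{x\in P\cap Q_D}\sigma_xR_g(x)^2
\le\sum_{P\subseteq Q}\lambda_P\,g(P)^2
\le\sum_{P\subseteq Q}\lambda_P\sum_{x\in P}\frac{g_x^2}{\sigma_x}
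\le\sum_{x\in Q\cap K}g_x^2 .
\]
The second inequality is Cauchy--Schwarz with $\sigma(P)=1$.
\end{proof}

We can now state the program of a cluster. Its data are node lengths $\sigma\ge0$, a cutoff function $\chi$ and auxiliary weights $\omega\in\M(Q)$. For an admissible $(T,q)$, put $h=f-Tf$ and
\[
\Phi(f)=\sum_{v\in Q}q_v(f)+\sum_{x\in Q_D}\sigma_x^2h_x^2+\En_\omega(\chi h),
\]
where $\chi h$ is the pointwise product. The first term pays for the part of $f$ that crosses the cluster, the second for gluing, and the third for the trapped part. The program is
\begin{equation}\label{e:prog}
\begin{aligned}
&\underset{A,\,w,\,T,\,q}{\text{minimize}}&&A\\
&\text{subject to}&&w\in\M(Q),\quad(T,q)\text{ admissible},\\
&&&\Phi(f)\le A\,\En_w(f)\ \text{ for all }f,\quad A\ge0 .
\end{aligned}
\end{equation}
With $Aw$ as a variable in place of $w$, Schur complements turn \eqref{e:prog} into a semidefinite program of size polynomial in $|Q|$. It is always feasible: take $T=I$, $q_v(f)=\sum_{j\sim v}(f_v-f_j)^2$ and $w>0$. We denote its value by $A_Q$.

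\begin{prop}\label{p:cluster}
Let $Q$ contain a segment. Suppose that
\begin{gather}
\sum_{x\in Q_D}\sigma_x^2R_g(x)^2\le4\|g\|^2\quad\text{for every positive $g$ on $Q$},\label{e:H}\\
0\le\chi\le2,\qquad\chi=0\text{ outside }Q_{D+1},\qquad|\chi_i-\chi_j|\le12\max\{\sigma_i,\sigma_j\}\text{ on every link}.\label{e:chi}
\end{gather}
Then $A_Q\le Ck_\ell\log^2N$.
\end{prop}
\begin{proof}
Let $\mathcal K$ be the set of forms $Z$ such that $Z\succeq\Phi$ for some admissible $(T,q)$. It is convex, because for each $f$ both $\Phi(f)$ and the constraint \eqref{e:adm} are convex in $(T,q)$. It is closed, because $T$ ranges over a compact set and $0\preceq q_v\preceq Z$. By Lemma~\ref{l:sep}, it suffices to find for each $F$ an admissible pair with $\Phi(F)\le Ck_\ell\log^2N\cdot\nu_Q(F)$.

For constant $F$, the feasible pair given above has $\Phi(F)=0$. Otherwise take $g$ from Lemma~\ref{l:cover} and $(T,q)$ from Lemma~\ref{l:smooth}, and put $H=F-TF$. By Lemma~\ref{l:smooth} and \eqref{e:H},
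\[
\sum_vq_v(F)\le Ck_\ell\|g\|^2\log^2N,\qquad\sum_{x\in Q_D}\sigma_x^2\|H_x\|^2\le C\|g\|^2\log^2N .
\]
Consider a link $\{i,j\}$ with $\sigma_i\ge\sigma_j$ on which $\chi$ is not identically zero. Then $i\in Q_D$. From $\chi_iH_i-\chi_jH_j=(\chi_i-\chi_j)H_i+\chi_j(H_i-H_j)$ we get
\[
\|\chi_iH_i-\chi_jH_j\|^2\le288\,\sigma_i^2\|H_i\|^2+16\|F_i-F_j\|^2+16\big(q_i(F)+q_j(F)\big).
\]
Since $\omega\in\M(Q)$, it follows that
\[
\En_\omega(\chi H)\le288\sum_{x\in Q_D}\sigma_x^2\|H_x\|^2+16\,\nu_Q(F)+16\sum_vq_v(F).
\]
Finally, $\|g\|^2\le8\nu_Q(F)$.
\end{proof}

\noindent\textbf{Remark:} The operator $T$ cannot be omitted. With $T=I$, the program would force $\nu_Q\le A\En_w$. At a node with $b$ pendant neighbors this requires $A\ge b$, although pendant neighbors do not count as legs for $\ell\ge2$.

\section{A Distributed Algorithm for Weight Selection}\label{sec:alg}

The rule covers the network by clusters, prepares the data $\sigma,\chi,\omega$ of each cluster, and averages the solutions of \eqref{e:prog}. Let $m=\lceil32\log N\rceil$. Every node can decide from its ball of radius $2D+1$ whether the diameter of $G$ is less than $2D$. We first assume that it is at least $2D$, and treat the other case in Section~\ref{s:out}.

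\subsection{Choice of Clusters}

Each node $z$ draws an exponential variable $\delta_z$ of mean $16D$ and reduces it modulo $r_0=16D\log(2mN^2)$. Each node $x$ joins the node $z$ that maximizes $\delta_z-\operatorname{dist}(x,z)$ \cite{MPX}. Almost surely there are no ties. The chosen $z$ is within distance $r_0$ of $x$, and all nodes on a shortest path from $x$ to $z$ also join $z$. Thus the clusters are connected and have radius at most $r_0=O(\ell\log N)$. The nodes form $m$ independent partitions in this way. Clusters of different partitions are counted as distinct.

\begin{lemma}\label{l:pad}
With probability at least $1-1/N$, every ball $B(x,2D)$ lies inside a cluster in at least $m/2$ of the partitions.
\end{lemma}
\begin{proof}
The reduction modulo $r_0$ changes some variable with probability at most $1/(2N)$, so consider the unreduced variables. If the winner at $x$ leads by more than $4D$, it wins on all of $B(x,2D)$. For every real $c$ we have $\Pr(\delta_z>c+4D)\ge e^{-1/4}\Pr(\delta_z>c)$. Conditioning on the other variables and summing over $z$, such a lead has probability at least $e^{-1/4}>3/4$. By Hoeffding's inequality, a given $x$ fails with probability at most $e^{-m/8}\le N^{-4}$. A union bound finishes the proof.
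\end{proof}

We call the event in Lemma~\ref{l:pad} the \emph{good event}.

\subsection{Locally Computed Cutoff Functions}

Every cluster $K$ solves \eqref{e:sigma}, and the nodes set $\sigma=\frac2m\sum_K\sigma^K$. A cluster $Q$ is \emph{active} if $Q_{D+1}\ne\emptyset$. An active cluster contains a segment, since every node is the start of a shortest path of length $D$. Let $d_\sigma$ be the shortest path distance in $G$ with link lengths $\sigma_i+\sigma_j$. For active $Q$, define
\[
\psi^Q_x=\min\{1,\ d_\sigma(x,V\setminus Q_{D+1})\},\qquad
\Psi=\sum_Q\psi^Q,\qquad
\chi^Q=\frac{m\,\psi^Q}{\max\{\Psi,m/2\}} .
\]
The distance to the empty set is infinite. From now on, sums over $Q$ range over active clusters.

\begin{lemma}\label{l:cut}
On the good event, $\frac1m\sum_Q\chi^Q=1$, and every active $Q$ satisfies \eqref{e:H} and \eqref{e:chi} with $\chi=\chi^Q$.
\end{lemma}
\begin{proof}
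Each node lies in $m$ clusters, so $\sigma_x^2\le\frac4m\sum_K(\sigma^K_x)^2$. Summing Lemma~\ref{l:hardy} over $K$ gives \eqref{e:H}.

Every segment $P$ lies in at least $m/2$ clusters, so $\sigma(P)\ge1$. If $B(x,2D)\subseteq Q$, then $B(x,D-1)\subseteq Q_{D+1}$. Every path from $x$ to $V\setminus Q_{D+1}$ then contains a segment, and $\psi^Q_x=1$. Hence $m/2\le\Psi\le m$, which gives $\frac1m\sum_Q\chi^Q=1$.

The first two conditions in \eqref{e:chi} are immediate. Let $\{i,j\}$ be a link with $\sigma_i\ge\sigma_j$. Then $|\psi^Q_i-\psi^Q_j|\le2\sigma_i$. A cluster whose $\psi^Q$ is nonzero at $i$ or $j$ contains both nodes, so there are at most $m$ such clusters and $|\Psi_i-\Psi_j|\le2m\sigma_i$. Therefore
\[
|\chi^Q_i-\chi^Q_j|\le m\Big(\frac{2\sigma_i}{m/2}+\frac{2m\sigma_i}{(m/2)^2}\Big)=12\sigma_i.\qedhere
\]
\end{proof}

\subsection{Choice of the Auxiliary Weights}

Let $\mathcal U_Q$ be the space of functions on $V$ that vanish outside $Q_{D+1}$, and let $L[Q]$ be the principal submatrix of $L$ on $Q_{D+1}$. Each active cluster computes the following elements of $\M(Q)$:
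\begin{itemize}
\item $\omega'$ maximizes $\alpha'$ subject to $\En_{\omega'}(u)\ge\alpha'\Var_Q(u)$ for all $u\in\mathcal U_Q$;
\item $\omega''$ maximizes $\alpha''$ subject to $\En_{\omega''}(u)\ge\alpha''\bar u_Q^2$ for all $u\in\mathcal U_Q$;
\item $\omega^{Q,t}$ minimizes $\Tr\exp(-tL_\omega[Q])$, for each of the $J=O(\log N)$ powers of two $t\in[1,N^3]$.
\end{itemize}
The last problem is a local, continuous-time form of the trace minimization of \cite{ENA}. The cluster sets
\[
\omega^Q=\frac13\Big(\omega'+\omega''+\frac1J\sum_t\omega^{Q,t}\Big).
\]

\begin{lemma}\label{l:dir}
For every $u\in\mathcal U_Q$ we have $a^+\Var(u)\le3\,\En_{\omega^Q}(u)$.
\end{lemma}
\begin{proof}
We have $\Var(u)=\Var_Q(u)+\theta\bar u_Q^2$ with $\theta=|Q|(n-|Q|)/n$. Every link that meets $Q_{D+1}$ lies in $G[Q]$. The restriction to $G[Q]$ of a global maximizer of $a(w)$ therefore shows that $\alpha'\ge a^+$ and $\alpha''\ge a^+\theta$. Add the two defining inequalities.
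\end{proof}

\subsection{The Selected Weights}\label{s:out}

Each active cluster solves \eqref{e:prog} with data $\sigma,\chi^Q,\omega^Q$ and obtains $(A_Q,w^Q,T^Q,q^Q)$. The rule outputs
\begin{equation}\label{e:rule}
w=\frac1m\sum_Qw^Q,\qquad W=I-\frac12L_w .
\end{equation}
Each node lies in $m$ clusters, so $w\in\M(V)$ whether or not the good event occurs.

If the diameter is less than $2D$, every node sees the whole graph. The rule then uses $m$ copies of the partition $\{V\}$, with $\sigma=0$ and $\chi=1$, and is otherwise unchanged. The good event is then certain, and \eqref{e:chi} holds. Moreover $A_V\le1$, as is seen from $T=\frac1n\one\one^T$, $q=0$ and $w=\omega^V$. In both cases, by Proposition~\ref{p:cluster} and Lemma~\ref{l:cut}, on the good event all $A_Q$ are at most
\[
\bar A=Ck_\ell\log^2N .
\]

\begin{lemma}\label{l:dec}
On the good event there are linear maps $f\mapsto\tilde f\in\mathbb R^V$ and $f\mapsto u^Q\in\mathcal U_Q$ such that
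\[
f=\tilde f+\frac1m\sum_Qu^Q,\qquad
\nu(\tilde f)+\frac1m\sum_Q\En_{\omega^Q}(u^Q)\le288\,\bar A\,\En_w(f).
\]
\end{lemma}
\begin{proof}
On $Q$, put $h^Q=f-T^Qf$. Define $u^Q=\chi^Qh^Q$ and $\tilde f=\frac1m\sum_Q\chi^QT^Qf$, with products extended by zero. The identity follows from $\frac1m\sum_Q\chi^Q=1$.

Let $\{i,j\}$ be a link with $\sigma_i\ge\sigma_j$. Since $\sum_Q(\chi^Q_i-\chi^Q_j)f_i=0$,
\[
\tilde f_i-\tilde f_j=\frac1m\sum_Q\Big[\chi^Q_j\big((T^Qf)_i-(T^Qf)_j\big)-(\chi^Q_i-\chi^Q_j)\,h^Q_i\Big].
\]
Only clusters with $i,j\in Q_D$ contribute, and there are at most $m$ of them. By Cauchy--Schwarz, \eqref{e:adm} and \eqref{e:chi}, we get $(\tilde f_i-\tilde f_j)^2\le y_i+y_j$, where
\[
y_x=\frac8m\sum_{Q\ni x}q^Q_x(f)+\frac{288}m\sum_{Q:\,x\in Q_D}\sigma_x^2\,(h^Q_x)^2 .
\]
By Lemma~\ref{l:cover}(i), the left side of the claimed inequality is at most $\frac{288}m\sum_Q\Phi^Q(f)$, where $\Phi^Q$ is the form $\Phi$ of cluster $Q$. By \eqref{e:prog} and \eqref{e:rule}, this is at most $288\,\bar A\,\En_w(f)$.
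\end{proof}

\subsection{Complexity of the Algorithm}

The algorithm has a constant number of stages. In each stage a cluster uses only its $D$-neighborhood and the results of the clusters that meet it. Identifiers break ties between optimal solutions. The rule therefore has radius $O(\ell\log N)$, and a link failure changes the weights only within this distance.

Problem \eqref{e:sigma} is a convex quadratic program whose constraints, for $\sigma\ge0$, are checked by shortest path computations. All other problems are convex programs of size polynomial in the size of the cluster. The nodes do not need to know $k_\ell$. We do not restrict the size of messages: a cluster collects its own topology.

\section{Performance Evaluation}\label{sec:perf}

We compare the rule with the global optimum, first for the gap and then for the Schatten norms. We then show what no local rule can achieve.

\subsection{Comparison with the Optimal Solution}

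Our main result is the following.

\begin{prop}\label{p:main}
For every $\ell\ge1$, the rule \eqref{e:rule} has radius $O(\ell\log N)$ and outputs a nonnegative weight matrix $W$. On every connected graph $G$ with at most $N$ nodes, with probability at least $1-1/N$,
\[
\gamma(W)\ge\frac{\gamma^+}{C\,k_\ell(G)\log^2N}\qquad\text{and}\qquad
\gamma(W)\ge\frac{\gamma^*}{C\,k_\ell(G)\log^4N}.
\]
\end{prop}
\begin{proof}
Assume the good event and decompose $f$ by Lemma~\ref{l:dec}. Consider one partition $\mathcal P$. Its functions $u^Q$ have disjoint supports. At most one of its clusters has more than $n/2$ nodes, and every other one satisfies $\|u^Q\|^2\le2\Var(u^Q)$. Separating that cluster from the rest gives
\[
\Var\Big(\sum_{Q\in\mathcal P}u^Q\Big)\le4\sum_{Q\in\mathcal P}\Var(u^Q).
\]
By convexity over the $m$ partitions, $\Var(f)\le2\Var(\tilde f)+\frac8m\sum_Q\Var(u^Q)$. Now \eqref{e:basic} and Lemmas~\ref{l:dir} and~\ref{l:dec} give
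\[
a^+\Var(f)\le2\nu(\tilde f)+\frac{24}m\sum_Q\En_{\omega^Q}(u^Q)\le C\bar A\,\En_w(f).
\]
Thus
\begin{equation}\label{e:gap}
a(w)\ge\frac{a^+}{C\bar A}.
\end{equation}
Since $\gamma(W)=a(w)/2$, the two claims follow from \eqref{e:basic} and Lemma~\ref{l:signed}.
\end{proof}

\subsection{Transient Behavior: All Schatten Norms}

The gap describes only the final phase of the protocol. The next result compares the same matrix $W$, at every time horizon, with a stable matrix designed centrally for that horizon.

\begin{prop}\label{p:schatten}
On the good event, the following holds for all even $p\ge2$, all stable weight matrices $W'$ and all integers $s\ge Cp\,k_\ell\log^7N$:
\[
\Tr(W^s)-1\le C\log N\cdot\big(\Tr(W'^{\,p})-1+N^{-p}\big).
\]
\end{prop}
\begin{proof}
We have $\Tr(W^s)\le\Tr e^{-sL_w/2}$. We first show that, for $w'\in\M(V)$, $t\ge1$ and $s\ge Ct\bar A\log^2N$,
\begin{equation}\label{e:heat}
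\Tr e^{-sL_w/2}-1\le C\log N\cdot\big(\Tr e^{-tL_{w'}}-1\big).
\end{equation}
Rounding up, we may assume that $t$ is a power of two. If $ta^+\ge1$, then by \eqref{e:gap} the left side is at most $ne^{-(1+\log N)ta^+}\le e^{-ta^+}\le e^{-ta(w')}$, and \eqref{e:heat} holds.

Suppose that $ta^+<1$, so that $t<N^3$ by \eqref{e:basic}. Let $\mathcal S$ be the subspace of those $f$ for which $\tilde f$ is orthogonal to the eigenvectors of $L_{w'}$ with eigenvalue below $1/t$, and each $u^Q$ is orthogonal to the eigenvectors of $L_{\omega^{Q,t}}[Q]$ with eigenvalue below $1/t$. By the optimality of $\omega^{Q,t}$,
\[
\operatorname{codim}\mathcal S\le e\Tr e^{-tL_{w'}}+e\sum_Q\Tr e^{-tL_{w'}[Q]}\le e(m+1)\Tr e^{-tL_{w'}} .
\]
For the last step, note that within one partition the eigenvectors $\phi$ of the matrices $L_{w'}[Q]$, extended by zero, are orthonormal, and that $e^{-t\phi^TL_{w'}\phi}\le\phi^Te^{-tL_{w'}}\phi$ by Jensen's inequality. For $f\in\mathcal S$, Lemma~\ref{l:dec} gives
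\[
\|f\|^2\le2\|\tilde f\|^2+\frac2m\sum_Q\|u^Q\|^2\le2t\,\nu(\tilde f)+\frac{6Jt}m\sum_Q\En_{\omega^Q}(u^Q)\le CJt\bar A\,\En_w(f).
\]
So at most $\operatorname{codim}\mathcal S$ eigenvalues of $L_w$ lie below $1/(CJt\bar A)$. By the choice of $s$, the others contribute at most $1$ in total to $\Tr e^{-sL_w/2}$. The left side of \eqref{e:heat} is thus at most $e(m+1)\Tr e^{-tL_{w'}}$. Since $ta(w')<1$, we have $\Tr e^{-tL_{w'}}-1\ge1/e$, and \eqref{e:heat} follows.

Given $W'$, Lemma~\ref{l:signed} provides $w'$ with $I-W'\preceq\beta L_{w'}$, where $\beta=C\log^2N$. Take $t=4p\beta\log N$. Then $\Tr e^{-tL_{w'}}\le\sum_\lambda N^{-4p(1-\lambda)}$, where $\lambda$ runs over the eigenvalues of $W'$. A term with $\lambda\ge1/2$ is at most $e^{-2p(1-\lambda)}\le\lambda^p$, and any other term is at most $N^{-2p}$. Hence $\Tr e^{-tL_{w'}}\le\Tr(W'^{\,p})+N^{-p}$, and \eqref{e:heat} gives the result.
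\end{proof}

\subsection{Other Distributed Approaches}

A small value of $k_\ell$ does not help the usual rules. Take $h\ge3$ cliques of size $b$ in a ring, with corresponding nodes of consecutive cliques linked. This graph is regular and has $k_1\le3$. The maximum degree, Metropolis and best constant weights are all constant on it. So are the Schatten weights for $p=2$, whose gradient $2(2W_{ij}-W_{ii}-W_{jj})$ vanishes at the constant $1/(b+2)$. A stable constant weight is at most $2/(b+1)$ and gives gap $O(1/(bh^2))$. The weights $1/8$ between cliques and $1/(4b)$ inside them give gap $\Omega(1/h^2)$. For $h=n^\varepsilon$, these four methods lose a factor of order $n^{1-\varepsilon}$. Our rule loses a polylogarithmic factor while seeing a vanishing part of the ring.

We now turn to bounds that hold for every local rule, even if it knows $n$ and uses negative weights.

\begin{lemma}\label{l:hide}
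Let $G_1,\dots,G_k$ be graphs on the same nodes in which the ball $B(v,r+1)$ induces the same subgraph. Suppose that $v$ has exactly $k$ links $e_1,\dots,e_k$, which are bridges in each graph, and that the indicator function of a side of $e_i$ in $G_i$ has $\Var\ge M$. Then every rule of radius $r$ has $\mathbb E\,\gamma(W)\le2/(kM)$ on some $G_i$.
\end{lemma}
\begin{proof}
Fix the identifiers and the random numbers. The weights $w_1,\dots,w_k$ of the links at $v$ are then the same in all $k$ graphs. Suppose that the output on at least one graph has a positive gap, so that $0\preceq I-W\preceq2I$ there. Testing with a side of $e_i$ gives $w_i\ge0$, and testing with the indicator of $v$ gives $\sum_iw_i\le2$. The gap on $G_i$ is at most $w_i/M$. So in every case the $k$ gaps sum to at most $2/M$. Take expectations.
\end{proof}

\begin{prop}\label{p:lower}
Consider any rule of radius $r$, and put $b=r+1$.
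\begin{enumerate}
\item[(a)] If $n\ge16$ and $b\le\sqrt n$, there is a spider with $n$ nodes on which $\mathbb E\,\gamma(W)\le128\,b\,\gamma^+/\sqrt n$.
\item[(b)] For every $k\ge2$ there is a graph with $1+k+2kb^2$ nodes, and with $k_\ell\le k$ for all $\ell$, on which $\mathbb E\,\gamma(W)\le C\gamma^+/k$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Choose an integer $h\in[\sqrt n,\sqrt n+b)$ such that $b$ divides $n-1-h$, and let $k=1+(n-1-h)/b$. Then $n/2\le kb\le n$ and $b\le h\le2\sqrt n\le n/2$. Let $G_i$ be the spider with center $v$ whose $i$-th leg has length $h$ and whose other $k-1$ legs have length $b$. Lemma~\ref{l:hide} with $M=h/2$ gives $\mathbb E\,\gamma(W)\le8b/n^{3/2}$ on some $G_i$.

To bound $\gamma^+$, put weight $1/(4k)$ on the first link of each short leg and $1/4$ on all other links. The sum at every node is at most $1/2$, so $I-L_w$ is positive semidefinite and has gap $a(w)$. By Cauchy--Schwarz, the sum of $(f_x-f_v)^2$ over a leg is at most the energy of the leg times its number of nodes times its resistance $\sum1/w_e$. The product of the last two factors is $4h^2\le16n$ for the long leg, and at most $b(4k+4b)\le8n$ for a short one. Since $\Var(f)\le\sum_x(f_x-f_v)^2$, we get $\gamma^+\ge1/(16n)$.

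(b) Attach $k$ branches to a node $v$. A branch is a sequence of layers: one node adjacent to $v$, followed by $b$ layers of $b$ nodes. Each layer is a clique, and consecutive layers are completely joined. In $G_i$, the $i$-th branch ends with one more layer, of $kb^2$ nodes. No node has more than $k$ pairwise non-adjacent neighbors, so $k_\ell\le k$. Both sides of $e_i$ in $G_i$ have at least $kb^2/2$ nodes. Lemma~\ref{l:hide} with $M=kb^2/4$ gives $\mathbb E\,\gamma(W)\le8/(k^2b^2)$ on some $G_i$.

To bound $\gamma^+$, put weight $1/4$ on $e_i$ and $1/(4k)$ on the other links at $v$. Put $1/(8|\Lambda|)$ on the links inside a layer $\Lambda$, and $1/(8\max\{|\Lambda|,|\Lambda'|\})$ on the links between consecutive layers $\Lambda,\Lambda'$. The sum at every node is again at most $1/2$. The energy inside $\Lambda$ is $\Var_\Lambda(f)/8$. The energy between $\Lambda$ and $\Lambda'$ is at least $\frac18\min\{|\Lambda|,|\Lambda'|\}(\bar f_\Lambda-\bar f_{\Lambda'})^2$. The layer means of a branch thus form a path from $v$ of resistance at most $20$ in branch $i$, and at most $4k+16$ in the others. These branches have $O(kb^2)$ and $O(b^2)$ nodes respectively. The argument of (a), applied to the layer means, gives $\sum_x(f_x-f_v)^2\le Ckb^2\En_w(f)$. Hence $\gamma^+\ge1/(Ckb^2)$.
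\end{proof}

Part (b) shows that the factor $k_\ell$ in Proposition~\ref{p:main} is necessary, even at a radius far larger than the one we use.

\subsection{Networks that Admit Local Weight Selection}

A class of graphs is \emph{hereditary} if it is closed under removing nodes. This is a natural requirement for a model of networks whose nodes may fail or leave.

\begin{prop}\label{p:dich}
Let $\mathcal G$ be a hereditary class, and let the nodes know $n$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] Some spider is not in $\mathcal G$. Then a rule of radius $O(\log n)$ achieves $\gamma(W)=\Omega(\gamma^+/\log^2n)$ and $\gamma(W)=\Omega(\gamma^*/\log^4n)$ on every connected graph in $\mathcal G$, with probability at least $1-1/n$. The constants depend only on the omitted spider.
\item[(ii)] Every spider is in $\mathcal G$. Then for all $n\ge16$ and every rule of radius $r$, some connected graph in $\mathcal G$ with $n$ nodes has $\mathbb E\,\gamma(W)\le128(r+1)\gamma^+/\sqrt n$.
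\end{enumerate}
\end{prop}
\begin{proof}
Suppose that $\mathcal G$ omits a spider with $k$ legs, each of length at most $\ell$. Every spider with at least $k$ legs of length at least $\ell$ contains it as an induced subgraph. Hence $k_\ell(G)\le k$ on $\mathcal G$, and Proposition~\ref{p:main} gives (i). Statement (ii) is Proposition~\ref{p:lower}(a) when $r+1\le\sqrt n$. For larger $r$ it holds on any spider with $n$ nodes. Indeed, on a tree every stable $W$ has nonnegative link weights with sum at most $2$ at each node, as in Lemma~\ref{l:hide}. Then $(I+W)/2$ is nonnegative, so $\gamma(W)\le2\gamma^+$.
\end{proof}

\section{Deterministic Weights and Anonymous Nodes}\label{sec:det}

Outside the good event, the matrix \eqref{e:rule} is still stable but may fail to converge. This possibility can be removed, together with the need for identifiers.

\begin{prop}
There is a deterministic rule of radius $O(\ell\log N)$ that uses no identifiers and always satisfies the inequalities of Propositions~\ref{p:main} and~\ref{p:schatten}, with larger constants.
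\end{prop}
\begin{proof}
Use independent uniform real numbers as identifiers, and replace $w$ in \eqref{e:rule} by its expectation $\hat w\in\M(V)$. The expected weight of a link depends only on $N$ and on the unlabeled neighborhood of the link. Let $w^\circ$ be the expectation of $w$ given the good event, so that $\hat w\ge\frac23w^\circ$ on every link. The function $a(w)$ is concave and $\Tr e^{-sL_w/2}$ is convex, so $w^\circ$ satisfies \eqref{e:gap} and \eqref{e:heat}. Both functions are monotone in $w$. Hence $\hat w$ satisfies the same inequalities with $\bar A$ replaced by $\frac32\bar A$, and the two propositions follow from these as before.
\end{proof}

We do not claim that this expectation can be evaluated exactly in polynomial time.

\section{Conclusion}\label{sec:conc}

Up to polylogarithmic factors, the worst-case price of choosing consensus weights from $O(\ell\log n)$ hops is the number of legs of an induced spider that reach distance $\ell$. Large degrees and large diameter cost nothing more. A hereditary class of networks therefore admits near-optimal local weights exactly when it omits a spider. We do not know whether the logarithms in the radius and in the loss can be removed for such classes, or whether the same guarantees can be reached with short messages.

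\end{document}
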